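\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\mom}{MoM}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Moments of moments of the branching random walk]{Moments of Moments of the Branching Random Walk: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bailey and Keating that determines, for integer $k\geq2$, the asymptotics of the $k$th moment of the partition function of a Gaussian branching random walk on a binary tree. The proof uses the classical recursion at the root and one application of Jensen's inequality. Above the transition, where most of the original work lies, it needs no induction on $k$, no asymptotics for lower moments and no division into cases. With Doob's martingale theorems, the argument extends to all real $k>1$.
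\end{abstract}

\maketitle

\section{Introduction}

\subsection{Moments of moments: random unitary matrices}

The extreme values of the characteristic polynomial $P_N(\theta)$ of a Haar-distributed $N\times N$ unitary matrix are closely tied to its \emph{moments of moments},
\[
\E\left[\left(\frac{1}{2\pi}\int_0^{2\pi}|P_N(\theta)|^{2\beta}\,d\theta\right)^k\right].
\]
Fyodorov and Keating~\cite{FK} predicted that these grow like $N^{k\beta^2}$ when $k\beta^2<1$ and like $N^{k^2\beta^2-k+1}$ when $k\beta^2>1$. Claeys and Krasovsky~\cite{CK} confirmed these orders for $k=2$, and Fahs~\cite{Fahs} did so for larger integers $k$. They also found the order $N\log N$ at the transition. For more recent work, see Keating and Wong~\cite{KW} on critical moments of Gaussian multiplicative chaos, and Assiotis and Najnudel~\cite{AN} and Chhaibi et al.~\cite{CMNN} on supercritical and critical moments for the circular beta ensembles.

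\subsection{Moments of moments: the binary tree}

Bailey and Keating~\cite{BK} found the same three regimes in the following model. Attach independent $\mathcal N(0,\frac12\log2)$ variables to the edges of a rooted binary tree. For each of the $2^n$ vertices $l$ at depth $n$, let $X_n(l)$ be the sum of the variables on the path from the root to $l$. For $\beta\in\mathbb R$, put
\begin{equation}\label{eq:def}
Z_n\coloneqq\frac1{2^n}\sum_{l=1}^{2^n}e^{2\beta X_n(l)},\qquad
\mom_n(k,\beta)\coloneqq\E[Z_n^k].
\end{equation}
The proof in~\cite{BK} sums over the last common ancestor of $k$ leaves and uses strong induction on $k$. When $k\beta^2>1$, each of the lower moments that appear may lie in any of the three regimes. The argument therefore divides according to the parity of $k$ and the position of $|\beta|$ among the points $1/\sqrt2,\dots,1/\sqrt k$. Our purpose is to show that none of this information about the lower moments is needed.

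The ratio $W_n=Z_n/\E[Z_n]$ is Mandelbrot's cascade martingale~\cite{Man}, and several earlier works on it are close to ours. The decomposition at the root and the resulting recursion for moments are classical; see Mandelbrot~\cite{Man}, Kahane and Peyri\`ere~\cite{KP}, and Derrida and Spohn~\cite{DS}. The regime $k\beta^2<1$ is covered by the $L^k$ criterion of~\cite{KP}. Beyond that regime, Alsmeyer et al.~\cite[Lemma~3.5]{AIPR} bound $\E[W_n^k]$ from above using size-biasing and a one-step recursion, with a loss of powers of $n$ when $k>2$. Han, Qiu and Wang~\cite{HQW} use the Burkholder and Burkholder--Rosenthal inequalities to show that $\E[W_n^k]$ has order $n$ at the transition, for real $k\geq2$. These two results concern general weights, but do not give asymptotic equivalents.

Our main step is to bound the cross terms in the recursion by a sublinear power of the $k$th moment itself. Such inequalities are a known way of proving that moments stay bounded below the transition; see, for example, Cai, Fang and Qu~\cite{CFQ}. The observation made here is that above the transition they immediately give convergence of the rescaled moment. We are not aware of an earlier proof of the theorem along these lines.

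\section{Results and Proof Outline}

\subsection{Results}

The following is the main theorem of~\cite{BK}.

\begin{theorem}[Bailey and Keating]\label{thm:main}
Let $k\geq2$ be an integer and let $\beta\in\mathbb R$. As $n\to\infty$,
\begin{equation}\label{eq:main}
\mom_n(k,\beta)\sim
\begin{cases}
\rho(k,\beta)\,2^{k\beta^2n},&\text{if }k\beta^2<1,\\
\sigma(k,\beta)\,n2^n,&\text{if }k\beta^2=1,\\
\tau(k,\beta)\,2^{(k^2\beta^2-k+1)n},&\text{if }k\beta^2>1,
\end{cases}
\end{equation}
where $\rho,\sigma,\tau$ are positive and depend only on $k$ and $\beta$.
\end{theorem}

The statement in~\cite{BK} also admits $k=1$, where $\mom_n(1,\beta)=2^{\beta^2n}$ exactly and, as is noted there, no transition occurs. In that case the first and third lines of \eqref{eq:main} hold with constant $1$, while the factor $n$ must be deleted from the second.

The same recursion recovers the polynomial structure found in~\cite{BK}.

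\begin{corollary}[Bailey and Keating]\label{cor:poly}
For positive integers $k$ and $\beta$, the moment $\mom_n(k,\beta)$ is a polynomial of degree $k^2\beta^2-k+1$ in the variable $2^n$.
\end{corollary}

The method is not confined to integer moments. The next statement is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:real}
The conclusion of Theorem~\ref{thm:main} holds for all real $k>1$.
\end{proposition}

\subsection{Structure of the argument}

Removing the root splits the tree into two independent copies. For the normalised moments $m_n(k)=\E[W_n^k]$, this gives
\[
m_{n+1}(k)=a_k\,m_n(k)+r_n,\qquad a_k=2^{(k-1)(k\beta^2-1)},
\]
where $r_n>0$ collects the terms involving both copies. The case $k=2$ shows what to expect. There $r_n=\frac12$, so $m_n(2)$ converges if $a_2<1$, equals $1+n/2$ if $a_2=1$, and is asymptotic to a multiple of $a_2^n$ if $a_2>1$.

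For a general integer $k\geq2$, there are two situations. If $a_k\leq1$, then $r_n$ converges, and the recursion behaves as though $r_n$ were constant. If $a_k>1$, then $m_n(k)$ grows exponentially, while Jensen's inequality bounds $r_n$ by a constant times $m_n(k)^{1-1/(k-1)}$. The relative contributions of the $r_n$ are then summable.

\section{Proof details}

If $Y\sim\mathcal N(0,\frac12\log2)$, then $\E[e^{2j\beta Y}]=2^{j^2\beta^2}$, and so $\E[Z_n]=2^{\beta^2n}$. Write
\begin{equation}\label{eq:norm}
W_n=2^{-\beta^2n}Z_n,\qquad m_n(j)=\E[W_n^j]=2^{-j\beta^2n}\mom_n(j,\beta).
\end{equation}
Thus $m_n(1)=1$ and $m_0(j)=1$. Grouping the leaves by the first edge of their path gives
\begin{equation}\label{eq:root}
W_{n+1}\overset{d}{=}AW_n+A'W_n'.
\end{equation}
Here the four variables on the right are independent, $W_n'$ is a copy of $W_n$, and $A,A'$ are copies of $2^{-1-\beta^2}e^{2\beta Y}$. Set
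\[
a_j\coloneqq2\,\E[A^j]=2^{(j-1)(j\beta^2-1)}.
\]
For an integer $k\geq2$, the binomial theorem applied to \eqref{eq:root} yields
\begin{equation}\label{eq:rec}
m_{n+1}(k)=a_k\,m_n(k)+r_n,
\end{equation}
where
\begin{equation}\label{eq:r}
r_n\coloneqq\frac14\sum_{j=1}^{k-1}\binom kj a_ja_{k-j}\,m_n(j)\,m_n(k-j)>0.
\end{equation}
Iterating,
\begin{equation}\label{eq:solved}
m_n(k)=a_k^n+\sum_{i=0}^{n-1}a_k^i\,r_{n-1-i}.
\end{equation}

\subsection{Range: $k\beta^2\leq1$}\label{sec:low}

We use induction on $k$, starting from $m_n(1)=1\eqqcolon\rho(1,\beta)$. Every $j<k$ has $j\beta^2<1$, so $m_n(j)\to\rho(j,\beta)>0$ by the induction hypothesis. By \eqref{eq:r}, $r_n$ therefore tends to a limit $R\in(0,\infty)$.

If $k\beta^2<1$, then $a_k<1$, and dominated convergence in \eqref{eq:solved} gives
\[
m_n(k)\to R/(1-a_k)\eqqcolon\rho(k,\beta).
\]
If $k\beta^2=1$, then $a_k=1$, and \eqref{eq:solved} gives $m_n(k)/n\to R\eqqcolon\sigma(k,\beta)$. Multiplying by $2^{k\beta^2n}$, we obtain the first two lines of \eqref{eq:main}.

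\subsection{Range: $k\beta^2>1$}\label{sec:high}

Now $a_k>1$. Since $\E[W_n]=1$, we may apply Jensen's inequality under the probability measure $W_n\,d\mathbb P$. For $1\leq j\leq k$, it gives
\[
m_n(j)=\E\big[W_n\cdot W_n^{j-1}\big]
\leq\E\big[W_n\cdot W_n^{k-1}\big]^{\frac{j-1}{k-1}}
=m_n(k)^{\frac{j-1}{k-1}}.
\]
Every product $m_n(j)\,m_n(k-j)$ in \eqref{eq:r} is thus at most $m_n(k)^{\frac{k-2}{k-1}}$. The coefficients of these products sum to $r_0$, so
\begin{equation}\label{eq:key}
r_n\leq r_0\,m_n(k)^{1-\frac1{k-1}}.
\end{equation}
Also $m_n(k)\geq a_k^n$ by \eqref{eq:solved}. Dividing \eqref{eq:rec} by $a_k\,m_n(k)$, we find
\begin{equation}\label{eq:ratio}
1\leq\frac{m_{n+1}(k)}{a_k\,m_n(k)}\leq1+\frac{r_0}{a_k}\,a_k^{-n/(k-1)}.
\end{equation}
The last term is summable in $n$. Hence the telescoping product
\[
\frac{m_n(k)}{a_k^n}=\prod_{i=0}^{n-1}\frac{m_{i+1}(k)}{a_k\,m_i(k)}
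\]
converges to a limit $\tau(k,\beta)\in[1,\infty)$. Since $2^{k\beta^2}a_k=2^{k^2\beta^2-k+1}$, this is the third line of \eqref{eq:main}, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Put $d_k=(k-1)(k\beta^2-1)$, so that $a_k=2^{d_k}$. By \eqref{eq:norm}, it suffices to show that $m_n(k)$ is a polynomial of degree $d_k$ in $2^n$. This holds for $k=1$. For $1\leq j<k$ we have
\[
d_j+d_{k-j}=d_k+1-2j(k-j)\beta^2<d_k.
\]
By induction and \eqref{eq:r}, there are constants $q_s$ with $r_n=\sum_{0\leq s<d_k}q_s2^{sn}$. Then \eqref{eq:solved} becomes
\[
m_n(k)=2^{d_kn}+\sum_{0\leq s<d_k}q_s\,\frac{2^{d_kn}-2^{sn}}{2^{d_k}-2^s}.
\]
This polynomial has degree exactly $d_k$, because $m_n(k)\geq2^{d_kn}$.\qed

\subsection{Proof of Proposition~\ref{prop:real}}

Fix a real $k>1$ and let $D(x,y)=(x+y)^k-x^k-y^k$ for $x,y\geq0$. This is positive when $x,y>0$. If $y\leq x$, the mean value theorem gives $(x+y)^k-x^k\leq k(2x)^{k-1}y$. By symmetry, for all $x,y\geq0$,
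\begin{equation}\label{eq:D}
0\leq D(x,y)\leq k2^{k-1}\big(x^{k-1}y+xy^{k-1}\big).
\end{equation}
By \eqref{eq:root}, equations \eqref{eq:rec} and \eqref{eq:solved} hold with $r_n\coloneqq\E[D(AW_n,A'W_n')]$. Using \eqref{eq:D}, independence and Jensen's inequality, we get
\[
0\leq r_n\leq C\,\E[W_n^{k-1}]\leq C\,m_n(k)^{1-1/k},
\]
where $C$ depends only on $k$ and $\beta$. For $k\beta^2>1$, the product argument of section~\ref{sec:high} applies with this bound in place of \eqref{eq:key}.

For the other two regimes, note that $(W_n)$ is a martingale with respect to the successive levels of the infinite tree, so $m_n(k)$ is non-decreasing in $n$. If $k\beta^2<1$, then
\[
m_n(k)\leq m_{n+1}(k)\leq a_k\,m_n(k)+C\,m_n(k)^{1-1/k}.
\]
Hence $m_n(k)\leq(C/(1-a_k))^k$, and $m_n(k)$ increases to a finite positive limit.

If $k\beta^2=1$, choose $p$ with $\max(1,k-1)<p<k$. By the case just treated, $(W_n)$ is bounded in $L^p$. Doob's theorems~\cite[Chapter~14]{Wil} state that a non-negative martingale bounded in $L^p$, with $p>1$, converges almost surely and in $L^p$, and that its supremum lies in $L^p$. So $W_n\to W$ with $\E[W]=1$, and likewise $W_n'\to W'$ for an independent copy of the process. By \eqref{eq:D} and independence, the two suprema provide an integrable majorant for $D(AW_n,A'W_n')$. Therefore $r_n\to\E[D(AW,A'W')]$, which is finite. It is positive because $\mathbb P(W>0)>0$. By \eqref{eq:solved}, $m_n(k)/n$ has the same limit.\qed

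\appendix
\section{The constants for small $k$}

For integer $k\geq2$, section~\ref{sec:low} gives $\rho$ and $\sigma$ recursively, through
\[
R=\frac14\sum_{j=1}^{k-1}\binom kj a_ja_{k-j}\,\rho(j,\beta)\,\rho(k-j,\beta).
\]
Dividing \eqref{eq:solved} by $a_k^n$ gives $\tau(k,\beta)=1+\sum_{n\geq0}a_k^{-n-1}r_n$. For $k=2$ we have $r_n=\frac12$, and so, in the respective ranges of $\beta$,
\[
\rho=\frac1{2(1-a_2)},\qquad\sigma=\frac12,\qquad\tau=1+\frac1{2(a_2-1)}.
\]
For $k=3$ we have $r_n=\frac32a_2\,m_n(2)$, and so
\[
\rho=\frac{3a_2}{4(1-a_2)(1-a_3)},\qquad
\sigma=\frac{3}{2^{7/3}-4},\qquad
\tau=1+\frac{3a_2(2a_3-1)}{4(a_3-1)(a_3-a_2)}.
\]
With $a_2=2^{2\beta^2-1}$ and $a_3=2^{6\beta^2-2}$, these agree with the values in~\cite[Appendix~A]{BK}.

\end{document}
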